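\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\sys}{\textit{GOLD}}
\newcommand{\sun}{\mathcal{N}_u}
\newcommand{\slown}{\mathcal{N}_l}
\newcommand{\hatn}{\hat{\mathcal{N}}}
\newcommand{\gap}{\triangle}
\newcommand{\ev}{\mathcal{E}}

\title{A Short Correctness Proof for Generic Outlier Detection\\ in Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit \sys, the algorithm of Ban and He for finding outlier arms in a multi-armed bandit. Their main theorem says that, with probability at least $1-\delta$, it ranks an $(\epsilon,\rho)$-outlier arm group ahead of all normal arms. We give a short proof with the same algorithm, constants and range of parameters. Unlike the original proof, it never estimates how many pulls separate two arms. One chain of inequalities shows that each edge deleted from the neighborhood graph is, up to a factor $1+\epsilon$, as long as any edge between arms still in play. Applied to a single deletion, this gives the ranking. The only outside result needed is Hoeffding's inequality.
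\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB), a learner estimates the expected rewards of $n$ arms by pulling them one at a time. Ban and He~\cite{ban} ask the learner to find a small group of arms that lies far from the rest, compared with the spacing among the rest. Their algorithm \sys\ keeps a graph on the arms and deletes an edge once the empirical rewards at its ends differ enough. Arms are ranked by how early their connected component becomes small. The main guarantee \cite[Theorem 5.1]{ban} is that the outlier arms come first.

The original proof, which is the only one we know of, goes through four lemmas. It bounds from above and from below the number of pulls after which a given edge disappears. This number occurs both inside and outside a logarithm, so the bounds are extracted with a lemma of Antos et al.~\cite{antos}. Two expressions of the form $\mathbf D\log\mathbf D$ are then compared, and the conclusion is lifted from one outlier arm to a group.

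These estimates can be avoided, because the theorem concerns only the \emph{order} of the deletions. We take the round in which an edge is deleted and compare that edge with one that was present a round earlier. Both inequalities can be written with the same logarithm, which then cancels. The pull counts differ by at most one, and this costs little because no gap exceeds the range of the rewards.

Our contributions are the following:
\begin{enumerate}
\item We show that \sys\ deletes edges in nearly decreasing order of length (Lemma~\ref{lem:order}). This takes the place of \cite[Lemmas 5.2--5.4]{ban} and of the appeal to~\cite{antos}.
\item We deduce the correctness theorem, including termination, for all outlier arm groups at once.
\item We isolate the one inequality required of the algorithm's coefficient. With another coefficient, the same proof covers every $\epsilon>0$.
\end{enumerate}

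Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the algorithm, Section 5 contains the analysis, and Section 6 concludes. Appendix A gives the proofs for Section 5.1. Appendix B, which the proof does not use, concerns the choice of confidence bound.

\section{Related Work}

Two lines of work are relevant here.

\smallskip\noindent\textbf{Outlier detection in MAB.}
Zhuang et al.~\cite{zhuang} introduced the problem, with outliers defined by the $k$-sigma rule. Zhang et al.~\cite{zhang} gave a more adaptive sampling strategy, and Zhu et al.~\cite{zhu} used a threshold based on the median. The closest work is~\cite{ban}. From it we keep the confidence event, the two triangle inequalities with factors $b\pm1$, and the plan of cutting off the outlier arms while the normal groups are still connected. What we add is Lemma~\ref{lem:order}(b) and its use at a single deletion.

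\smallskip\noindent\textbf{Edge deletion and elimination.}
Gentile et al.~\cite{gentile} cluster bandits by deleting edges with a confidence test, and their Lemma 4 is an earlier relative of the two triangle inequalities. Clustering arms at the largest gaps is studied in~\cite{katariya,chandran}. Removing the longest edges first is a classical idea from minimum spanning trees~\cite{kruskal}, and Lemma~\ref{lem:order} can be read as a noisy analogue. Our union bound over arms and sample sizes is standard for elimination algorithms~\cite{evendar}.

\section{Problem Definition}

This section recalls the setting of~\cite{ban}. Let $\Psi=\{1,\dots,n\}$, $n\ge2$, be the set of arms. Pulling arm $i$ reveals the next term of an i.i.d.\ sequence of rewards with expectation $y_i$. All rewards lie in one interval of length $R$, and the $y_i$ are distinct. The \emph{length} of a pair of different arms is
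\[
\gap_{ij}=|y_i-y_j|\in(0,R].
\]
Fix $\epsilon>0$, $\rho\in(0.5,1)$ and $\delta\in(0,1)$, and write $q=(1-\rho)n$.

\begin{definition}[$(\epsilon,\rho)$-outlier arm group]
Partition $\Psi$ into $\slown$, $\hatn\neq\emptyset$ and $\sun$, in increasing order of expected reward. Call the arms of $\slown\cup\sun$ \emph{normal}. A \emph{link} is a pair of arms that are consecutive in this order and lie both in $\slown$ or both in $\sun$. Then $\hatn$ is an $(\epsilon,\rho)$-outlier arm group if the following hold.

\smallskip\noindent\textbf{Constraint (1):} $\gap_{ij}>(1+\epsilon)\gap_{kl}$ for every normal arm $i$, every $j\in\hatn$ and every link $kl$.

\smallskip\noindent\textbf{Constraint (2):} $|\hatn|<q$, and each of $\slown,\sun$ is empty or has more than $q$ arms.
\end{definition}

This is \cite[Definition 3.2]{ban}, since the ``neighborhood distance'' of a normal arm used there is the greatest length of a link at that arm.

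\smallskip\noindent\textbf{Problem Definition.} Output a ranked list $\Omega$ of the arms in which every $(\epsilon,\rho)$-outlier arm group precedes its normal arms.

\section{The Pulling Algorithm}

We now describe the algorithm of~\cite{ban}, starting with its test for neighbors.

\subsection{Preliminaries}

A \emph{round} is one pull. After round $T\ge n$, arm $i$ has $m_i$ pulls, empirical mean $\hat y_i$, and confidence bound
\begin{equation}\label{eq:beta}
\beta_i=R\sqrt{\frac{L_T}{2m_i}},\qquad\text{where}\quad L_T=\log\frac{\pi^2nT^2}{6\delta}\ge1 .
\end{equation}
This is the bound for which the theorem is proved in~\cite{ban} (see the start of the appendix there). It covers Bernoulli rewards with $R=1$. A second bound for Bernoulli rewards is suggested in~\cite{ban} but not analyzed, and Appendix B shows that the theorem does not extend to it.

\begin{definition}[Neighbor arms]
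Arms $i$ and $j$ are \emph{neighbors} in a given round if
\[
|\hat y_i-\hat y_j|\le b(\beta_i+\beta_j),\qquad\text{where}\quad
b=\frac{1+\epsilon+e^{1/16}}{1+\epsilon-e^{1/16}}\quad\text{and}\quad\epsilon>e^{1/16}-1 .
\]
\end{definition}

We have $b>1$ and $(1+\epsilon)(b-1)=e^{1/16}(b+1)$. Since $e^{1/8}\ge9/8$ and $(b+1)^2\ge4$, it follows that
\begin{equation}\label{eq:b}
2(b+1)^2+1\le2(1+\epsilon)^2(b-1)^2 .
\end{equation}

\subsection{\sys\ Algorithm}

The algorithm works in \emph{sweeps} and has a graph $G_T$ on $\Psi$ after each round $T\ge n$. The connected components of $G_T$ are called \emph{communities}. An arm is \emph{terminal} in round $T$ if its community in $G_T$ has fewer than $q$ arms.

\smallskip
\textit{Step 0: Initialization.} Sweep 1 pulls every arm once, and $G_n$ joins all pairs of neighbors. This graph is complete, as $|\hat y_i-\hat y_j|\le R\le\beta_i+\beta_j$.

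\textit{Step 1: Arm pulling.} While fewer than $q$ arms are terminal, run another sweep. It pulls once each arm that is not terminal at its start.

\textit{Step 2: Edge deletion.} After the pull of round $T$, obtain $G_T$ from $G_{T-1}$ by deleting the edges whose ends are not neighbors. Edges never return, so a terminal arm stays terminal.

\textit{Step 3: Ranking.} Let $S[i]$ be the round in which arm $i$ becomes terminal, or $\infty$ if it never does. Return the list $\Omega$ of arms in increasing order of $S$, breaking ties arbitrarily.\footnote{This is how the text and the proof of~\cite{ban} use $S$. The printed pseudocode starts $S$ at $0$ and rewrites the scores of terminal arms in every round. Taken literally, it would put all terminal arms last, in a tie, which is plainly not intended.}

\section{Theoretical Analysis}

We state the correctness theorem and its two lemmas, and then show that the algorithm stops.

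\subsection{Correctness Analysis of \sys}

\begin{theorem}[Ban and He~\cite{ban}]\label{thm:main}
Let $\epsilon>e^{1/16}-1$ and $0.5<\rho<1$. With probability at least $1-\delta$, the following holds for every $(\epsilon,\rho)$-outlier arm group $\hatn$, with normal arms $\sun\cup\slown$: \sys\ stops, and the ranks in $\Omega$ satisfy
\[
\operatorname{rank}(j)<\operatorname{rank}(i)\qquad\text{for all } j\in\hatn,\ i\in\sun\cup\slown .
\]
\end{theorem}

Lemmas~\ref{lem:event} and~\ref{lem:order} and the theorem are proved in Appendix A. The first lemma is the only probabilistic step.

\begin{lemma}\label{lem:event}
Let $\ev$ be the event that $|\hat y_i-y_i|\le\beta_i$ for every arm $i$ after every round $T\ge n$. Then $\mathbb P(\ev)\ge1-\delta$.
\end{lemma}

The second lemma says that an edge between non-terminal arms cannot be much longer than an edge deleted in the next round.

\begin{lemma}\label{lem:order}
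Suppose that $\ev$ occurs. Let $T$ be a round of sweep $m+1$, where $m\ge1$. Let $ij$ be an edge of $G_{T-1}$ such that $i$ is not terminal in round $T-1$. Then
\begin{enumerate}
\item[(a)] $m\gap_{ij}^2\le2(b+1)^2R^2L_T$;
\item[(b)] $\gap_{ij}<(1+\epsilon)\gap_{kl}$ for every edge $kl$ deleted in round $T$.
\end{enumerate}
\end{lemma}

The proofs use nothing about $b$ except $b>1$ and \eqref{eq:b}. For any $\epsilon>0$, the coefficient $b=1+3/\epsilon$ has $(1+\epsilon)(b-1)=b+2$ and so satisfies both. With this coefficient, Theorem~\ref{thm:main} therefore holds for all $\epsilon>0$.

\subsection{Terminal Status of \sys}

Part (a) also bounds the number of sweeps.

\begin{lemma}\label{lem:stop}
If $\ev$ occurs and $q>1$, then \sys\ stops.
\end{lemma}

\begin{proof}
If sweep $m+1$ begins, it does so in a round $T\le nm+1$, and some arm is not terminal in round $T-1$. As $q>1$, that arm lies on an edge of $G_{T-1}$. Lemma~\ref{lem:order}(a) gives $m\min_{i\ne j}\gap_{ij}^2\le2(b+1)^2R^2L_{nm+1}=O(\log m)$, which fails for large $m$.
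\end{proof}

\section{Conclusion}

In this paper, we derived the guarantee of Ban and He from a comparison of two consecutive rounds. No estimate of the time at which an edge disappears is needed. The argument also shows what the constant $e^{1/16}$ is needed for: it provides the ``$+1$'' in \eqref{eq:b}, which pays for the one pull by which arms differ within a sweep.

\appendix
\section{Appendix: Proofs}

We use Hoeffding's inequality~\cite{hoeffding}: the average of $m$ i.i.d.\ variables with values in an interval of length $R$ differs from its expectation by more than $r>0$ with probability at most $2e^{-2mr^2/R^2}$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:event}}]
An arm with $m$ pulls after round $T\ge n$ has $T\ge m+1$, since some other arm has been pulled. So $\ev$ can fail only if, for some $i$ and $m$, the average of the first $m$ rewards of arm $i$ differs from $y_i$ by more than $R\sqrt{L_{m+1}/(2m)}$. This has probability at most
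\[
n\sum_{m\ge1}2e^{-L_{m+1}}=\frac{12\delta}{\pi^2}\Big(\frac{\pi^2}{6}-1\Big)<\delta .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:order}}]
(a) The arms $i$ and $j$ share a community in $G_{T-1}$, so neither has been terminal, and both were pulled in each of the first $m$ sweeps. They are neighbors in round $T-1$. By $\ev$ and the triangle inequality in that round,
\[
\gap_{ij}\le(b+1)(\beta_i+\beta_j)\le(b+1)R\sqrt{2L_T/m}.
\]

(b) In round $T$, the arms $k$ and $l$ are not neighbors and have at most $m+1$ pulls each. By $\ev$ and the triangle inequality in that round,
\[
\gap_{kl}>(b-1)(\beta_k+\beta_l)\ge(b-1)R\sqrt{2L_T/(m+1)}.
\]
Add $\gap_{ij}^2\le R^2L_T$ to (a), then apply \eqref{eq:b} and the last display:
\[
(m+1)\gap_{ij}^2\le\big(2(b+1)^2+1\big)R^2L_T
\le2(1+\epsilon)^2(b-1)^2R^2L_T
<(1+\epsilon)^2(m+1)\gap_{kl}^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
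By Lemma~\ref{lem:event} we may assume $\ev$. Let $\hatn$ be any outlier arm group. Since $q>|\hatn|\ge1$, Lemma~\ref{lem:stop} shows that \sys\ stops. At least $q$ arms are then terminal, so one of them is normal.

All links are edges of $G_n$. As long as they all survive, each of $\slown$ and $\sun$ is empty or connected, so by Constraint (2) no normal arm is terminal. Hence there is a first round $T>n$ in which a link $kl$ is deleted, and $S[i]\ge T$ for every normal arm $i$.

By Lemma~\ref{lem:order}(b), every edge $ij$ of $G_{T-1}$ with $i$ normal has $\gap_{ij}<(1+\epsilon)\gap_{kl}$, so $j\notin\hatn$ by Constraint (1). Thus the community of each $j\in\hatn$ in $G_{T-1}$ lies inside $\hatn$ and has fewer than $q$ arms. Therefore $S[j]\le T-1<S[i]$ for all $j\in\hatn$ and all normal $i$.
\end{proof}

\section{Appendix: The Alternative Bernoulli Bound}

This appendix is not part of the proof. It shows that Theorem~\ref{thm:main} becomes false if the neighbor test uses the other bound suggested in~\cite{ban},
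\[
\tilde\beta_i=Z\sqrt{\frac{\tilde p_i(1-\tilde p_i)}{m_i}},\qquad
\tilde p_i=\frac{m_i\hat y_i+Z^2/2}{m_i+Z^2},\qquad
Z=\operatorname{erf}^{-1}\big(1-e^{-L_T}\big).
\]

Take Bernoulli arms $1,\dots,5$ with expected rewards $0,\ \eta,\ \frac12,\ \frac12+2\eta,\ \frac12+3\eta$. Let $\rho=0.7$ and $\epsilon=\frac12$, so that $q=1.5$ and $b>5$. For small $\eta>0$, the set $\{3\}$ is an outlier arm group. As $\log(1-\operatorname{erf}z)\sim-z^2$ for $z\to\infty$, we can fix $\delta<\frac14$ so small that $0.9L_T\le Z^2\le1.1L_T$ for all $T$.

Let $\eta\to0$ and $M=\lceil\eta^{-3/2}\rceil$. Lemma~\ref{lem:event} still holds for the $\beta_i$ of \eqref{eq:beta} with $R=1$, because its proof does not involve the neighbor test. By Chebyshev's inequality, the first $M$ rewards of arm 2 have average in $[\eta/2,3\eta/2]$ with probability $1-o(1)$. Assume this event and $\ev$.

For $i\in\{3,4,5\}$, the inequality $m_i+Z^2\ge2Z\sqrt{m_i}$ gives
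\[
\big|\tilde p_i-\tfrac12\big|=\frac{m_i|\hat y_i-\frac12|}{m_i+Z^2}\le3\eta+\sqrt{\frac{L_T}{8Z^2}}\le0.4 .
\]
Hence $\tilde\beta_i\ge0.3Z/\sqrt{m_i}\ge0.4\beta_i$, and $b\tilde\beta_i\ge2\beta_i$. If two such arms $k,l$ failed the neighbor test within $M$ sweeps, we would have $3\eta\ge\gap_{kl}>\beta_k+\beta_l\ge\sqrt{2/M}$, which is false for small $\eta$. So arms $3,4,5$ do not become terminal within $M$ sweeps.

Suppose that arms 1 and 2 do not either. Then in round $5M$ every arm has $M$ pulls, $Z^2=O(\log(1/\eta))$, and $\tilde p_1,\tilde p_2=O(\eta)$. So $\tilde\beta_1,\tilde\beta_2=o(\eta)$, and the other three bounds are $o(1)$. But $\hat y_1=0$, $\hat y_2\ge\eta/2$, and the other empirical means are $\frac12+o(1)$. Arm 1 is thus isolated and hence terminal, a contradiction. Consequently, a normal arm gets a smaller score than arm 3 with probability at least $1-\delta-o(1)>\delta$.

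\end{document}
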